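# Generalized Fiducial Inference Can Be NP-Hard When Bayesian Inference Is Easy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Hannig and Murph showed that a Bayesian posterior and a generalized fiducial distribution (GFD) can be sampled on one and the same manifold. We show that the two sampling problems can nevertheless differ in complexity. We construct heteroscedastic Gaussian variance component models with a growing number $q$ of unknown scales. For data drawn from these models, the posterior under the scale-invariant prior is asymptotically an explicit product law. The GFD based on the Euclidean norm is inconsistent and concentrates on approximate solutions of a set cover problem. Unless NP = RP, no polynomial-time algorithm approximates a fiducial draw within a factor $\sqrt q$ in every coordinate. For any fixed $\delta>0$, this holds even if each scale has $q^{1-\delta}$ direct replicates. The exponent is optimal: with $n$ observations and $Cq\log n$ replicates per scale, the GFD of typical data concentrates near an explicit estimate, whatever the design. In the hard models, changing the units of some observations makes the GFD agree asymptotically with the posterior.

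## 1. Introduction

Bayesian inference and generalized fiducial inference (GFI; Hannig et al., 2016) both turn observed data into a distribution for the parameters. The first uses a prior, and the second inverts a data generating equation (DGE) $Y=G(U,\theta)$. Liu, Hannig and Murph (2022), hereafter LHM, represented both distributions as marginals of densities on the data generating manifold $\{(u,\theta):G(u,\theta)=y\}$. The prior in one density is replaced by a determinant in the other. Their fiducial formula allows more random components than observations, so it covers models with random effects. They proposed sampling it by manifold Markov chain Monte Carlo (MCMC; Zappa, Holmes-Cerfon and Goodman, 2018), and named GFI for mixed-effects models as a problem on which this might scale well.

Existing theory suggests that the determinant acts like a mild prior. For a parameter of fixed dimension, GFDs satisfy a Bernstein–von Mises theorem under regularity conditions (Borgert and Hannig, 2024). Fiducial intervals for two variance components are asymptotically exact (E, Hannig and Iyer, 2008), and simulations with a few more components are favorable (Cisewski and Hannig, 2012). One may therefore ask whether the GFD of a mixed model can be sampled efficiently whenever the posterior can.

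Our main result (Theorem 1) implies that it cannot, unless NP = RP. We encode a set cover instance in the design of a Gaussian variance component model with $q$ scales, and draw the data from that model. With high probability the posterior is close to a product law located at the truth, while a single fiducial draw reveals a small cover. Theorem 2 shows that this behavior ends once each scale has a sufficiently large multiple of $q\log n$ direct replicates. Together the two results locate the threshold for constant-factor approximation of a fiducial draw at $q^{1+o(1)}$ replicates, when $n$ is polynomial in $q$. We also show, without any complexity assumption, that a fiducial Markov chain that makes no very large jumps can imitate the posterior for $\exp(cq^{1-\delta})$ steps.

Hardness of Bayesian computation is well known (e.g., Dagum and Luby, 1993; Meiburg, 2022), and any model in which the GFD is a hard posterior inherits it. Here the posterior is easy and the data are typical, so the difficulty comes from the fiducial determinant. We know of no earlier separation of this kind. The underlying bias is an incidental-parameter effect in the spirit of Neyman and Scott (1948), although here the incidental parameters are estimated almost perfectly. Reductions from exact cover to sparse solutions are due to Natarajan (1995) and Arora et al. (1997).

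Section 2 introduces the models and explains the mechanism in an example. Section 3 states the lower and upper bounds, and Section 4 applies them to MCMC. Section 5 lists limitations. The longer proofs are in the appendices.

## 2. Post-Data Inference for Variance Components

### 2.1 Data Generating Equation

Let $V_1,\dots,V_q$ be known matrices with $n$ rows such that $\sum_kV_kV_k^\top$ is nonsingular. Let $U_1,\dots,U_q$ be independent standard Gaussian vectors. We study the DGE

$$Y=\sum_{k=1}^q\theta_kV_kU_k=w\theta,\qquad w=(V_1U_1:\cdots:V_qU_q),\qquad \theta\in(0,\infty)^q. \tag{1}$$

This is a normal linear mixed model without fixed effects. An error term common to all observations is not required; we add one in Section 3.3.

An observation is a *replicate* of $\theta_k$ if it equals $a\theta_k\xi$, where $a\ne0$ is known and $\xi$ is a coordinate of $U_k$ that enters no other observation. Dividing it by $a$ *standardizes* it.

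### 2.2 Posterior and Fiducial Distributions

Write $t=\log\theta$ coordinatewise, $W=w\operatorname{diag}(\theta)$ and $\operatorname{vol}(W)=\det(W^\top W)^{1/2}$. Let $f(y|\theta)$ be the likelihood. The posterior under the prior $\prod_kd\theta_k/\theta_k$ and the GFD are

$$\pi_y(dt)\propto f(y|\theta)\,dt,\qquad \psi_y(dt)\propto F(y,t)\,dt,\qquad F(y,t)=f(y|\theta)\,E_\theta[\operatorname{vol}(W)\mid Y=y]. \tag{2}$$

The formula for $\psi_y$ is the $\theta$-marginal in Proposition 2 of LHM, written in logarithmic coordinates. That proposition assumes tightness. The following lemma, proved in Appendix A, verifies the limit directly for our models.

**Lemma 1.** *Suppose that each scale has at least two replicates and that their observed values are nonzero. Let $D=\inf_\theta\|w\theta-y\|$. For small $\varepsilon$, the infimum is attained at a unique $\hat\theta$ on the event $\{D<\varepsilon\}$. The function $F(y,\cdot)$ is integrable, and the law of $\log\hat\theta$ given $D\le\varepsilon$ converges weakly to $\psi_y$ as $\varepsilon\downarrow0$.*

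Our benchmark is the posterior $\Pi_y$ computed from the replicates alone. Suppose $\theta_k$ has $N_k$ replicates with standardized sum of squares $\mathrm{SS}_k$. Under $\Pi_y$, the $\theta_k^2$ are independent and distributed as $\mathrm{SS}_k/\chi^2_{N_k}$. This law is trivial to sample, and its equal-tailed intervals have exact coverage.

### 2.3 An Illustrative Example

Consider observations $X_g=\sigma_gE_g+\lambda\tau Z_g$, $g=1,\dots,R$, with standard Gaussian $E_g,Z_g$ and a small known $\lambda$. All true scales equal one. Each $\sigma_g$ has so many replicates that it is practically known, and $\tau$ has $L\ll R$ replicates.

Suppose that the replicates of $\sigma_g$ are recorded in units that make them numerically tiny. Then the column of $W$ belonging to $\sigma_g$ has length close to $|\sigma_gE_g|$. The GFD therefore multiplies the likelihood by roughly $\prod_gE(|E_g|\mid X_g,\tau)$.

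Put $s=\lambda^2\tau^2$. Raising $s$ from nearly zero costs $O(s^2)$ in log-likelihood per observation. It also makes $E_g$ uncertain given $X_g$, which increases $E(|E_g|\mid X_g,\tau)$ by a constant factor or more whenever $|X_g|\ll\sqrt s$. The resulting gain per observation has order $\sqrt s$. Thus the GFD gains a factor $e^{cR}$ by moving $s$ to a positive constant, and pays about $\lambda^{L}$ for contradicting the replicates of $\tau$.

When several such effects overlap, the GFD tries to collect the gain on every observation while inflating few scales. This is a set cover problem. The next section makes the argument precise.

## 3. Complexity of Post-Data Inference

### 3.1 Designs That Encode Set Cover

Let $A_1,\dots,A_d$ be sets with union $\{1,\dots,p\}$. Fix an integer $b\ge12$, take an integer $\ell\ge\max(p,d)$, and put

$$R=\ell^b,\qquad L=\ell^{b-2},\qquad M=R^{60},\qquad \lambda=R^{-20},\qquad \eta=R^{-50}.$$

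There is a scale $\tau_i$ for each set, and a scale $\sigma_g$ for each pair $g=(e,r)$ with $e\le p$ and $r\le R$. With all $E$'s and $Z$'s independent standard Gaussian, the observations are

$$
\begin{aligned}
X_g&=\sigma_gE_g+\lambda\sum_{i:\,e\in A_i}\tau_iZ_{gi},\\
X'_{gj}&=\eta\,\sigma_gE'_{gj}\quad(j\le M),\\
X''_{ij}&=\tau_iZ'_{ij}\quad(j\le L).
\end{aligned}\tag{3}
$$

This is a model (1) with $\theta=(\sigma,\tau)$ and independent observations. It has $q=d+pR\le2\ell^{b+1}$ scales and $n\le q^{61}$ observations. Every scale has at least $L$ replicates. If $\delta\in(0,1)$, $b\ge3/\delta$ and $\ell$ is large, then $L\ge q^{1-\delta}$.

**Theorem 1.** *Generate $Y$ from (3) with all scales equal to one. As $\ell\to\infty$, uniformly over the set systems, the following hold with probability tending to one.*

*i) $\|\pi_Y-\Pi_Y\|_{\rm TV}=o(1)$.*

*ii) If $K$ of the sets partition $\{1,\dots,p\}$, then with $\psi_Y$-probability at least $1-2e^{-L}$,*

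$$\bigcup_{i:\,\tau_i>R^{19}}A_i=\{1,\dots,p\}\qquad\text{and}\qquad\#\{i:\tau_i>R^{17}\}<3K. \tag{4}$$

*iii) If the observations $X'_{gj}$ and the corresponding rows of the DGE are divided by $\eta$, the resulting GFD $\psi'_Y$ satisfies $\|\psi'_Y-\Pi_Y\|_{\rm TV}=o(1)$.*

The proof is in Appendix B.

**Remark 1.** The case $p=d=K=1$ is the example of Section 2.3. There, equal-tailed posterior intervals for $\tau$ have asymptotically nominal coverage. The coverage of the corresponding fiducial intervals tends to zero.

### 3.2 A Threshold in the Number of Replicates

The construction uses slightly fewer than $q$ replicates per scale. No design can produce the same behavior with substantially more. Given $N$ replicates of $\theta_k$, let $\bar\theta_k$ be the root mean square of their standardized values.

**Theorem 2.** *There are absolute constants $C_0,C$ with the following property. Consider any model (1) in which each scale has at least $N\ge2$ replicates, and suppose that $r=C_0\sqrt{q\log n/N}\le1$. For every true value $\theta^*$, with probability at least $1-Cn^{-1/2}$,*

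$$\max_k|\log(\bar\theta_k/\theta^*_k)|\le r/2\qquad\text{and}\qquad\psi_Y\Big\{\max_k|\log(\theta_k/\theta_k^*)|>r\Big\}\le1/n.$$

The proof is in Appendix C.

We use a weak notion of sampling. An algorithm receives a rational design and may read binary digits of $Y$. Call it a *$\rho$-approximate fiducial sampler* if its output $\tilde\theta$ can be coupled, given $Y$, with a draw $\theta\sim\psi_Y$ so that

$$P\{\rho^{-1}\le\tilde\theta_k/\theta_k\le\rho\text{ for all }k\}\ge1/2.$$

The probability includes the draw of $Y$ from the model. A sampler with total variation error at most $1/2$ qualifies for every $\rho\ge1$.

**Corollary 1.** *i) For a sufficiently large absolute constant $C$, the estimate $\bar\theta$ is a $2$-approximate fiducial sampler for all models (1) with at least $Cq\log n$ replicates per scale.*

*ii) Fix $\delta\in(0,1)$. Unless NP = RP, there is no randomized polynomial-time $\sqrt q$-approximate fiducial sampler for the models (3) with at least $q^{1-\delta}$ replicates per scale, even at $\theta^*=(1,\dots,1)$.*

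*Proof.* Part i) follows from Theorem 2.

For ii), we use a theorem of Bellare et al. (1993); see Haviv and Regev (2012, Section 4.2.1) for this formulation. Given a set system and an integer $K$, it is NP-hard to distinguish the case in which $K$ sets partition the universe from the case in which every cover has at least $3K$ sets.

Fix $b\ge\max(12,3/\delta)$ and build (3) with $\ell=\max(p,d,\ell_0)$, where $\ell_0$ is a large constant. Simulate $Y$ and run the sampler. The polynomially many digits that it reads can be simulated with exponentially small error. Accept if the sets with $\tilde\tau_i>R^{18}$ form a cover of size less than $3K$.

In the second case this procedure never accepts. In the first case, (4) and $\sqrt q\le R$ show that it accepts with probability at least $1/3$. Hence NP = RP. ∎

### 3.3 Sources of the Separation

#### Question 1: Are the Extra Random Components Needed?

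Within the class (1), they are. If $(V_1:\cdots:V_q)$ is square, then $y$ determines every vector $\theta_kU_k$, and hence determines $W$. The volume in (2) is then free of $\theta$, so $\psi_y=\pi_y$. The separation appears only in the regime that LHM added to the formula of Hannig et al. (2016).

#### Question 2: How Much Can a Transformation of the Data Matter?

LHM observed that GFI, unlike Bayesian inference, is not invariant under transformations of the data. Theorem 1 shows that the discrepancy can be as large as possible, even for a diagonal linear map. In the setting of part ii), $\|\psi_Y-\psi'_Y\|_{\rm TV}\to1$ in probability. One GFD is asymptotically calibrated and easy to approximate, and the other is inconsistent and hard to approximate.

#### Question 3: Does a Common Error Term Help?

Not in general. The mixed models of LHM and of Cisewski and Hannig (2012) have an error term in every observation. To obtain that form, append $L$ zero rows to (3), and add $\zeta\theta_0E$ to the whole data vector. Here $E$ is standard Gaussian in $\mathbb R^{n+L}$, $\theta_0$ is a new unknown scale, and $\zeta=2^{-n^2}$.

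**Proposition 1.** *Generate the enlarged data with all scales equal to one, and let $Y$ denote the first $n$ coordinates. With probability tending to one, the density (2) of the enlarged GFD is integrable, and its $(\sigma,\tau)$-marginal is within $o(1)$ of $\psi_Y$ in total variation. If the prior is restricted to $\max_k|t_k|\le n$, the corresponding marginal of the enlarged posterior is within $o(1)$ of $\Pi_Y$. The law of $Y$ differs from its law under (3) by $o(1)$ in total variation.*

The proof is in Appendix D. Since $\zeta$ has polynomial bit length, the reduction in Corollary 1 also proves hardness for the enlarged models.

## 4. Consequences for Markov Chain Monte Carlo on Manifolds

Corollary 1 applies to every polynomial-time implementation of manifold MCMC. The next result needs no complexity assumption, and already applies when $p=d=1$. Let $\mathcal A=\{\max_i\tau_i\le4\}$.

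**Proposition 2.** *In the setting of Theorem 1 ii), the following hold with probability tending to one over the data. We have $\psi_Y(\mathcal A)\le2e^{-L}$ and $\|\psi_Y(\cdot\mid\mathcal A)-\pi_Y\|_{\rm TV}=o(1)$. Take any Markov chain on the data generating manifold that preserves the fiducial law, and start it from that law conditioned on $\mathcal A$. With probability $1-o(1)$, during its first $2^{L/2}$ steps the chain either stays in $\mathcal A$ or multiplies some $\tau_i$ by more than $q$ in a single step.*

*Proof.* The bound on $\psi_Y(\mathcal A)$ follows from (4). Let $\mathcal B=\{\max_i\tau_i\le R^3\}$. Lemma 4 and the tail bound (B.8) in Appendix B give the total variation statement. They also give

$$\psi_Y(\mathcal B\setminus\mathcal A)/\psi_Y(\mathcal A)\le2d\,2^{-L}.$$

By invariance, the law of $\theta$ at every step is bounded by $\psi_Y/\psi_Y(\mathcal A)$. The chain therefore visits $\mathcal B\setminus\mathcal A$ within $2^{L/2}$ steps with probability at most $2d\,2^{-L/2}$. Any other exit from $\mathcal A$ multiplies some $\tau_i$ by more than $R^3/4>q$. ∎

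A chain confined to $\mathcal A$ remains where the posterior lives, although that region has negligible fiducial mass. Stable trace plots and agreement with a Bayesian benchmark therefore cannot certify convergence in these models.

## 5. Concluding Remarks

Sharing a manifold does not make the posterior and the GFD equally tractable. A polynomial-time guarantee for GFI in mixed models must restrict the design, unless NP = RP. If the restriction is a minimum number of replicates, its exponent in $q$ must be at least one.

The hard designs have many variance components and very unequal coefficients, and the powers of $R$ in (3) have not been optimized. They say nothing against the repeated measures example of LHM, which has two variance components. We have treated only the Euclidean norm. Above the threshold, Theorem 2 locates the GFD but does not provide a sampler that is accurate in total variation. We leave open whether $q^{1+o(1)}$ replicates suffice for that stronger task.

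## Appendix A: Proof of Lemma 1

Constants in this appendix may depend on the design and on $y$. Let $\Sigma$ be the covariance of $Y$ under $\theta$, and put $\tilde F(y,\theta)=F(y,t)/\prod_k\theta_k$.

Given $Y=y$, the vector $U$ is Gaussian. Its covariance is a projection, and its mean has squared length $\Delta=y^\top\Sigma^{-1}y$. Hence

$$\tilde F\le C(\det\Sigma)^{-1/2}e^{-\Delta/2}(1+\Delta)^{q/2}.$$

The replicates give $\Delta\ge c\sum_k\theta_k^{-2}$ and $(\det\Sigma)^{-1/2}\le C\max(1,\theta_{\min}^{-n})\prod_k\theta_k^{-2}$. So the continuous function $\tilde F$ has a $d\theta$-integrable envelope, uniformly for data near $y$.

The replicate rows show that any two points of the ellipsoid $\{\theta\in\mathbb R^q:\|w\theta-y\|\le\varepsilon\}$ have coordinate ratios $1+O(\varepsilon)$. If $D<\varepsilon$ and $\varepsilon$ is small, this ellipsoid thus lies in the positive orthant, and $\hat\theta$ is its center. For integers $j\ge1$ it follows that

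$$\operatorname{vol}(w)\int_{(0,\infty)^q}\Big(1-\frac{\|w\theta-y\|^2}{\varepsilon^2}\Big)_+^jd\theta=\varepsilon^q\Big(1-\frac{D^2}{\varepsilon^2}\Big)_+^{j+q/2}\int_{\mathbb R^q}(1-\|x\|^2)^j_+dx .$$

Insert a bounded Lipschitz function $\gamma(\log\theta)\ge0$ in the integral on the left. It equals $\gamma(\log\hat\theta)+O(\varepsilon)$ on the ellipsoid. Taking expectations and using dominated convergence gives

$$\varepsilon^{q-n}E\big[\gamma(\log\hat\theta)\,\chi(D^2/\varepsilon^2)\big]\to\int\gamma(t)F(y,t)\,dt\int_{\mathbb R^{n-q}}\chi(\|x\|^2)\,dx$$

for $\chi(x)=(1-x)_+^{j+q/2}$.

As in Karamata's Tauberian argument, polynomial approximation extends this limit to continuous $\chi$ with support in $[0,1)$. Sandwiching then extends it to the indicator of $[0,1/4]$, which corresponds to $D\le\varepsilon/2$. Dividing by the case $\gamma=1$ proves the lemma. ∎

## Appendix B: Proof of Theorem 1

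Throughout, $\ell$ is large and constants depend at most on $b$. We use

$$p,d\le R^{1/12},\qquad pR^{2/3}=o(L),\qquad dL\log R=o(R).$$

Put $S_g=\eta^{-2}\sum_j(X'_{gj})^2$, $T_i=\sum_j(X''_{ij})^2$ and $s_e=\lambda^2\sum_{i:e\in A_i}\tau_i^2$.

### B.1 Typical Data

Let $Z$ be standard Gaussian, with density $\phi$. Define $\kappa_0(a)=e^{-a^2/2}$, $\kappa_1(a)=|a|e^{-a^2/2}$ and $h_j(x,s)=E\kappa_j(x-\sqrt sZ)$. Completing the square gives

$$h_0(x,s)=\frac{e^{-x^2/(2+2s)}}{\sqrt{1+s}},\qquad h_1=h_0\,\mu,\qquad\mu(x,s)=E\Big|\frac x{1+s}+\sqrt{\frac s{1+s}}\,Z\Big|. \tag{B.1}$$

Convexity, the triangle inequality and $\int\kappa_1=2$ give

$$\max\Big\{\frac{|x|}{1+s},\sqrt{\frac{2s}{\pi(1+s)}}\Big\}\le\mu(x,s)\le|x|+\sqrt s,\qquad h_1(x,s)\le s^{-1/2}. \tag{B.2}$$

Write $H^j_e(s)=\sum_{r\le R}\log h_j(X_{(e,r)},s)$.

**Lemma 2.** *There are absolute constants $\Psi^*$ and $c_0,s_0,s_1>0$ such that, with probability tending to one, the following hold for all $g,i,e$:*

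$$R^{-2}\le|X_g|\le2\sqrt{\log R},\qquad|S_g/M-1|\le R^{-20},\qquad|T_i/L-1|\le0.1, \tag{B.3}$$

$$\sup_{s\ge0}H_e^0(s)\le H_e^0(0)+R^{1/3}, \tag{B.4}$$

$$
\begin{aligned}
H^1_e(s)&\le R\Psi^*+R^{2/3}&&\text{for all }s\ge0,\\
H^1_e(s)&\le R\Psi^*-2c_0R&&\text{for }0\le s\le s_1,\\
H^1_e(s)&\ge R\Psi^*-2R^{2/3}&&\text{for }s_0\le s\le s_0+1/R .
\end{aligned}\tag{B.5}
$$

*Proof.* The $X_g$ are independent with variances in $[1,1+d\lambda^2]$. At a total variation cost of $O(pRd\lambda^2)=o(1)$, we may take them to be standard Gaussian. Gaussian bounds, Chebyshev's inequality and a union bound then give (B.3).

In the same way, $v_e=R^{-1}\sum_rX_{(e,r)}^2$ satisfies $|v_e-1|\le R^{-1/3}$ for all $e$. This gives (B.4), because

$$H_e^0(s)-H_e^0(0)\le\tfrac R2(v_e-1-\log v_e)\le R(v_e-1)^2.$$

Let $\Psi(s)=E\log h_1(Z,s)$ and $\beta=\sqrt{2s/\pi}$. By (B.1) and (B.2),

$$\Psi(s)-\Psi(0)\ge-\frac{s^2}4-s+E\log^+\frac\beta{|Z|}\ge-\frac{s^2}4-s+2\beta\phi(\beta).$$

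The right side is positive at $\bar s=0.01$. Define $c_0>0$ by $4c_0=\Psi(\bar s)-\Psi(0)$.

*Small $s$.* For $s\le s_1$ we have $h_1(x,s)\le\bar h(x):=e^{-x^2/(2+2s_1)}(|x|+\sqrt{s_1})$. By monotone convergence, choose $s_1\in(0,\bar s)$ with $E\log\bar h(Z)\le\Psi(0)+c_0$. Chebyshev's inequality gives $\sup_{s\le s_1}H^1_e(s)\le R(\Psi(0)+2c_0)$ for all $e$, with probability tending to one.

*Large $s$.* Choose $s_2>\bar s$ with $-\frac12\log s_2\le\Psi(0)$. Then $H_e^1(s)\le R\Psi(0)$ for $s\ge s_2$, by (B.2).

*Intermediate $s$.* On $I=[s_1,s_2+1]$ we have $|\log h_1|+|\partial_s\log h_1|\le C(1+x^2)$. Thus $\Psi$ is Lipschitz on $I$. The centered sum $\Xi_e=H_e^1-R\Psi$ satisfies

$$E\sup_I|\Xi_e|\le E|\Xi_e(s_1)|+\int_IE|\Xi_e'(s)|\,ds\le C\sqrt R .$$

So $\sup_I|\Xi_e|\le R^{2/3}$ for all $e$, except with probability at most $CpR^{-1/6}=o(1)$.

Let $s_0$ maximize $\Psi$ on $[s_1,s_2]$, and put $\Psi^*=\Psi(s_0)\ge\Psi(0)+4c_0$. The three ranges together give (B.5). ∎

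From now on, fix data that satisfy Lemma 2, and write $\Pi=\Pi_Y$.

### B.2 The Marginal Law of $\tau$

We treat $\pi_Y$, $\psi'_Y$ and $\psi_Y$ together. Set $j=0$ for the first two and $j=1$ for the third. Let $\tau_{\max}=\max_i\tau_i$.

**Lemma 3.** *In each case, the $\tau$-marginal is proportional to*

$$(1+o(1))\,\bar Q(\tau)\exp\Big\{\sum_eH^j_e(s_e)\Big\}\,\Pi(d\tau), \tag{B.6}$$

*where the $o(1)$ is uniform in $\tau$. For every event $A$ concerning $\tau$,*

$$1\le\bar Q(\tau)\le\big[1+R^{-14}\tau_{\max}(1+\tau_{\max})\big]^d,\qquad\int_A\bar Q\,d\Pi\le e^{3d}\,\Pi(A)^{1/2}. \tag{B.7}$$

*Proof. Step 1: the volume.* Given the data and $\theta$, use $z_{gi}=\lambda\tau_iZ_{gi}$ as free coordinates. Put $a_g=X_g-\sum_iz_{gi}=\sigma_gE_g$. The matrix $W$ is a function of $z$ and the data alone.

The columns of $W$ for the $\sigma_g$ are orthogonal, with squared lengths $a_g^2+\eta^2S_g$. Project the columns for the $\tau_i$ onto the orthogonal complement of these. Their Gram matrix becomes $\operatorname{diag}(T_i)$ plus a positive semidefinite matrix. With Hadamard's inequality, this gives

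$$\operatorname{vol}(W)=Q(z)\prod_iT_i^{1/2}\prod_g(a_g^2+\eta^2S_g)^{1/2},\qquad1\le Q(z)\le\Big(1+\sum_{g,i}|z_{gi}|\Big)^d .$$

For $\psi_Y'$, the same holds with $\eta$ replaced by one. For $\pi_Y$ there is no volume factor, and we set $Q=1$.

*Step 2: integrating out $\sigma$.* In the joint density of $(\log\sigma,\log\tau,z)$, the scale $\sigma_g$ appears only through

$$\sigma_g^{-M-1}\exp\{-(S_g+a_g^2)/(2\sigma_g^2)\}.$$

Integrating it out shows that the $\tau$-marginal is proportional to $E_z[Q\prod_gk_g(a_g)]\,\Pi(d\tau)$. Here the $z_{gi}$ are independent $N(0,\lambda^2\tau_i^2)$, and

$$k_g(a)=\begin{cases}(1+a^2/S_g)^{-(M+1)/2}&\text{for }\pi_Y,\\(1+a^2/S_g)^{-M/2}&\text{for }\psi_Y',\\(a^2+\eta^2S_g)^{1/2}(1+a^2/S_g)^{-(M+1)/2}&\text{for }\psi_Y.\end{cases}$$

Call the law of $z$ reweighted by $\prod_gk_g(a_g)$ the *tilted law*. The blocks $(z_{gi})_i$ remain independent under it. Let $\bar Q(\tau)$ be the tilted mean of $Q$, so that

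$$E_z\Big[Q\prod_gk_g(a_g)\Big]=\bar Q(\tau)\prod_gE_zk_g(a_g).$$

*Step 3: replacing $k_g$ by $\kappa_j$.* Let $\nu\in\{M,M+1\}$. For $|a|\le R$, (B.3) gives $\frac\nu2\log(1+a^2/S_g)=a^2/2+O(R^{-18})$. For $|a|>R$,

$$(1+a^2/S_g)^{-\nu/2}\le\big(1+a^2/(2M)\big)^{-M/2}\le(1+a^2/48)^{-12}.$$

Also $\eta\sqrt{S_g}\le2R^{-20}$. Consequently $|k_g(a)-\kappa_j(a)|\le CR^{-18}/(1+a^2)$ for all $a$.

For all $x$ and $s\ge0$ we have $E[1+(x-\sqrt sZ)^2]^{-1}\le2(1+s)^{-1/2}$. By (B.1)–(B.3), $h_j(X_g,s)\ge\frac12R^{-4}(1+s)^{-1/2}$. Therefore

$$E_zk_g(a_g)=h_j(X_g,s_e)\,(1+O(R^{-14}))$$

uniformly in $\tau$. Multiplying over the $pR\le R^2$ values of $g$ proves (B.6).

*Step 4: bounding $\bar Q$.* Since $k_g$ is bounded and $s_e\le\tau_{\max}^2$, each tilted block has density at most $CR^4(1+\tau_{\max})$ relative to its Gaussian law. The tilted $L^d$ norm of $z_{gi}$ is therefore at most $CR^4(1+\tau_{\max})\lambda\tau_{\max}\sqrt d$. There are at most $pRd$ such coordinates. Minkowski's inequality gives the first part of (B.7).

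The bound $P(\chi_L^2<Lu)\le(eu)^{L/2}$ and (B.3) give

$$\Pi(\tau_i>x)\le(2/x)^L. \tag{B.8}$$

Using $1+\tau_i\le3\max(1,\tau_i/2)$ and $L\ge8d$, we obtain

$$\int\bar Q^2d\Pi\le\sum_i\int(1+\tau_i)^{4d}d\Pi\le2d\cdot81^d\le e^{6d}.$$

The Cauchy–Schwarz inequality gives the second part of (B.7). ∎

**Lemma 4.** *Let $\mathcal B=\{\tau_{\max}\le R^3\}$. On $\mathcal B$, the factor multiplying $\Pi(d\tau)$ in (B.6) equals $(1+o(1))\exp\sum_eH^j_e(0)$, uniformly. Each of $\pi_Y$, $\psi_Y'$ and $\psi_Y$, conditioned on $\mathcal B$, is within $o(1)$ of $\Pi$ in total variation.*

*Proof.* On $\mathcal B$ we have $s_e\le R^{-33}$. So (B.1)–(B.3) give $h_j(X_g,s_e)/h_j(X_g,0)=1+O(R^{-14})$, and (B.7) gives $\bar Q=1+o(1)$. This proves the first claim. Since $\Pi(\mathcal B)\to1$, it also proves the second claim for the $\tau$-marginal.

Given $\tau\in\mathcal B$, the law of $z$ has density $Q/\bar Q\ge1-o(1)$ relative to the tilted law. The two laws are thus within $o(1)$ of each other. Under the tilted law $Ea_g^2\le CR^4$, because $a^2k_g(a)$ is bounded.

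Given $(\tau,z)$, the $\sigma_g^2$ are independent with laws $(S_g+a_g^2)/\chi^2_{M+1}$. Each is within $C(1+a_g^2)M^{-1/2}$ of $S_g/\chi^2_M$ in total variation. Indeed, $\chi^2_{M+1}$ and $\chi^2_M$ are $O(M^{-1/2})$ apart, and the derivative of the density of $\log\chi_M^2$ has $L^1$ norm at most $\sqrt M$. Summing over $g$ gives an expected error of at most $CpR^5M^{-1/2}=o(1)$. ∎

### B.3 Proof of Parts i) and iii)

Here $j=0$. By (B.4), (B.6)–(B.8) and Lemma 4, the mass of $\mathcal B^c$ divided by the mass of $\mathcal B$ is at most

$$2e^{3d+pR^{1/3}}\big[d(2R^{-3})^L\big]^{1/2}=o(1).$$

Lemma 4 completes the proof. ∎

### B.4 Proof of Part ii)

Let $\mathcal I$ index $K$ sets that partition the universe. Let $\Gamma$ be the event that $\lambda^2\tau_i^2\in[s_0,s_0+1/(2R)]$ for $i\in\mathcal I$ and $\tau_i\le4$ for $i\notin\mathcal I$. On $\Gamma$, every $s_e$ lies in $[s_0,s_0+1/R]$.

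Under $\Pi$, the density of $\log\tau_i$ satisfies

$$\frac{2(T_i/2)^{L/2}}{\int_0^\infty x^{L/2-1}e^{-x}dx}\,\tau_i^{-L}e^{-T_i/(2\tau_i^2)}\ge e^{-CL}\tau_i^{-L}\qquad(\tau_i\ge1).$$

For $i\in\mathcal I$, the prescribed interval for $\log\tau_i$ has length at least $c/R$, and $1\le\tau_i\le CR^{20}$ on it. For the other indices, use (B.8). This gives $\Pi(\Gamma)\ge\exp\{-KL(20\log R+C)\}$. By (B.5) and $\bar Q\ge1$, the total mass of (B.6) is at least

$$\exp\{pR\Psi^*-2pR^{2/3}-KL(20\log R+C)\}. \tag{B.9}$$

If the first statement in (4) fails, some $e$ has $s_e\le dR^{-2}\le s_1$. By (B.5), (B.7) and (B.9), this event has fiducial probability at most

$$\exp\{3d+3pR^{2/3}+KL(20\log R+C)-2c_0R\}\le e^{-c_0R}\le e^{-L}.$$

By (B.8), the second statement fails with $\Pi$-probability at most $2^d(2R^{-17})^{3KL}$. The same three bounds show that it fails with fiducial probability at most

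$$\exp\{4d+3pR^{2/3}+KL(20\log R-25.5\log R+C)\}\le e^{-L}.$$

This proves Theorem 1. ∎

## Appendix C: Proof of Theorem 2

We follow the testing and prior mass method of Ghosal, Ghosh and van der Vaart (2000). The volume is controlled by conditioning on one column at a time, an idea used by Barvinok (1999) for mixed discriminants.

Absorb $\theta_k^*$ into $V_k$, so that the truth is $t=0$. Write $f_0$ for the true density and $v=(E\operatorname{vol}(w)^2)^{1/2}$.

### C.1 The Normalizing Constant

Let $D_k=E[\operatorname{vol}(w)^2\mid U_1,\dots,U_k]$, which is positive almost surely. Given $U_1,\dots,U_{k-1}$, it is a positive semidefinite quadratic form in $U_k$ with mean $D_{k-1}$. Hence $D_k/D_{k-1}$ is conditionally a convex combination of $\chi^2_1$ variables. By convexity, its conditional moment of order $-1/4$ is at most $E|Z|^{-1/2}<2$. Iterating gives

$$E\operatorname{vol}(w)^{-1/2}\le2^qv^{-1/2}.$$

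Let $\bar P$ be the joint law under which $t$ is uniform on $[-1/n,1/n]^q$ and independent of $U$. Let $\bar f$ be the resulting density of $Y$. Since $\sum_kt_k\ge-1$ on this cube,

$$\int F(y,t)\,dt\ge e^{-1}(2/n)^q\,\bar f(y)\,\bar E[\operatorname{vol}(w)\mid Y=y].$$

By Jensen's and Markov's inequalities, the conditional expectation is at least $4^{-q}v/n$, except with $\bar P$-probability at most $n^{-1/2}$.

On the cube, the covariance of $Y$ lies between $e^{-2/n}$ and $e^{2/n}$ times the true covariance. Pinsker's inequality gives $\|\bar f-f_0\|_1\le Cn^{-1/2}$. In particular, $\bar f(Y)\ge f_0(Y)/2$ except with probability at most $Cn^{-1/2}$. Hence, under the true law,

$$\int F(Y,t)\,dt\ge\frac{v\,f_0(Y)}{6n(2n)^q}\qquad\text{with probability at least }1-Cn^{-1/2}. \tag{C.1}$$

### C.2 The Mass Away from the Truth

Chernoff's bound gives, for $x>0$,

$$P\{|\tfrac12\log(\chi^2_N/N)|\ge x\}\le2\exp\{-\tfrac N2\min(x,x^2)\}.$$

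Let $\mathcal E=\{\max_k|\log\bar\theta_k|\le r/2\}$. Then $P_0(\mathcal E^c)\le2qe^{-Nr^2/8}\le1/n$ for large $C_0$. Independence of the replicates also gives

$$P_t(\mathcal E)\le\prod_{k:\,|t_k|>r}2e^{-Nr|t_k|/8}.$$

By the definition of $F$ and the Cauchy–Schwarz inequality,

$$\int_{\mathcal E}F(y,t)\,dy=E_t[\operatorname{vol}(W)\mathbb I_{\mathcal E}]\le v\,e^{\sum_kt_k}P_t(\mathcal E)^{1/2}. \tag{C.2}$$

For large $C_0$ we have $Nr\ge Nr^2\ge64$. Thus

$$\alpha:=\int_{-r}^re^xdx\le3,\qquad\beta:=\int_{|x|>r}\sqrt2\,e^{x-Nr|x|/16}dx\le2e^{-Nr^2/32}\le1.$$

The integral of (C.2) over $\|t\|_\infty>r$ is at most $v[(\alpha+\beta)^q-\alpha^q]\le v\,e^{3q-Nr^2/32}$. By Markov's inequality, with probability at least $1-2/n$ the event $\mathcal E$ holds and

$$\int_{\|t\|_\infty>r}F(Y,t)\,dt\le n\,v\,f_0(Y)\,e^{3q-Nr^2/32}.$$

Divide by (C.1) and use $Nr^2=C_0^2q\log n$. The ratio is at most $1/n$ when $C_0$ is large. ∎

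## Appendix D: Proof of Proposition 1

Now $t=(t_0,\dots,t_q)$, while $w\theta$ still denotes the original DGE. Split $E=(E_1,E_2)$ into its first $n$ and last $L$ coordinates, and put

$$w^+=\begin{pmatrix}w&E_1\\0&E_2\end{pmatrix}.$$

For $\xi\in\{0,\zeta\}$, let $F_\xi(y,x,t)$ be the density in $(y,x)$ of the measure

$$B\mapsto e^{\sum_kt_k}E\big[\operatorname{vol}(w^+)\,\mathbb I_B(w\theta+\xi\theta_0E_1,\ \theta_0E_2)\big].$$

The enlarged GFD at the data $(y,\zeta x)$ is proportional to $F_\zeta(y,x,t)\,dt$.

We have $\operatorname{vol}(w^+)=\operatorname{vol}(w)(\|E_2\|^2+\|P^\perp E_1\|^2)^{1/2}$, where $P^\perp$ projects onto the orthogonal complement of the range of $w$. Given $U$, the last squared norm is $\chi^2_{n-q}$. So $F_0$ is the original $F$ times a function of $(x,t_0)$, and its normalized $(\sigma,\tau)$-marginal is $\psi_y$.

We compare $F_\zeta$ with $F_0$ on $\mathcal D=\{\|y\|+\|x\|\le n\}$. In (3) we have $\|V_k\|\le1$, $\eta\ge1/n$ and $q\log n=o(n)$, and $U$ has at most $2n$ coordinates.

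*Outside the cube $\|t\|_\infty\le n$.* Condition on $E_1$. Use four of the former replicate rows for each original scale, and four coordinates of $x$. Bounding their Gaussian densities gives, for either $\xi$,

$$P_t(\mathcal D)\le\prod_{k=0}^q\min(1,n^2e^{-t_k})^4.$$

As in (C.2), it follows that $\int_{\mathcal D}F_\xi\,dy\,dx\le n^{Cq}e^{-\sum_k|t_k|}$. The integral of this bound outside the cube is at most $n^{Cq}e^{-n}$, after enlarging $C$.

*Inside the cube.* Let $A=(\theta_1V_1:\cdots:\theta_qV_q)$ and $u_0=\zeta\theta_0A^\top(AA^\top)^{-1}E_1$. Then

$$w\theta+\zeta\theta_0E_1=A(U+u_0),\qquad\|u_0\|\le\zeta ne^{2n}\|E\|.$$

For fixed $E$, let $\omega(u)$ be $\operatorname{vol}(w^+)$ times the Gaussian density of $U$. Translating $u$ gives

$$\int|F_\zeta-F_0|\,dy\,dx\le e^{\sum_kt_k}E\|\omega(\cdot-u_0)-\omega\|_{L^1}\le e^{(q+1)n}E\big[\|u_0\|\,\|\nabla\omega\|_{L^1}\big].$$

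The volume is the norm of the exterior product of the columns. It is therefore at most $\|u\|^q\|E\|$, and its gradient in $u$ has norm at most $q\|u\|^{q-1}\|E\|$ almost everywhere. So the last display is at most $\zeta e^{(q+3)n}n^{Cq}$.

Since $\zeta=2^{-n^2}$, the two regions together give

$$\int_{\mathcal D}\int|F_\zeta-F_0|\,dt\,dy\,dx\le e^{-n/2}. \tag{D.1}$$

Let $f_0$ be the true density of $(y,x)$ when $\xi=0$. Under $f_0$, the set $\mathcal D$ has probability tending to one. Deleting $E_1$ from $w^+$ can only decrease the volume, and it produces a model (1) with replicates and $v\ge n^{-q}$. By (C.1), $\int F_0\,dt\ge n^{-Cq}f_0$ with probability tending to one. Markov's inequality and (D.1) now show that

$$\frac{\int|F_\zeta-F_0|\,dt}{\int F_0\,dt}\to0\quad\text{in probability under }f_0.$$

The same translation without the volume factor bounds the $L^1$ distance between the two data densities by $\zeta e^{2n}n^C$, uniformly on the cube. At $t=0$, this transfers the conclusion to data generated with $\xi=\zeta$, and proves the claim about the law of $Y$.

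Finally, integrate this last bound over the cube. By the argument in Section C.1, the integral over the cube of the likelihood for $\xi=0$ is at least $(2/n)^{q+1}f_0/2$ with probability tending to one. Markov's inequality shows that the two restricted posteriors are within $o(1)$ of each other. For $\xi=0$, the $(\sigma,\tau)$-marginal is $\pi_Y$ conditioned on the cube. By Theorem 1 i), it is within $o(1)$ of $\Pi_Y$. ∎

## References

Arora, S., Babai, L., Stern, J. and Sweedyk, Z. (1997). The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. System Sci.* **54** 317–331.

Barvinok, A. (1999). Polynomial time algorithms to approximate permanents and mixed discriminants within a simply exponential factor. *Random Structures Algorithms* **14** 29–61.

Bellare, M., Goldwasser, S., Lund, C. and Russell, A. (1993). Efficient probabilistically checkable proofs and applications to approximation. *Proc. 25th ACM STOC* 294–304.

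Borgert, J. E. and Hannig, J. (2024). A Bernstein–von Mises theorem for generalized fiducial distributions. arXiv:2401.17961.

Cisewski, J. and Hannig, J. (2012). Generalized fiducial inference for normal linear mixed models. *Ann. Statist.* **40** 2102–2127.

Dagum, P. and Luby, M. (1993). Approximating probabilistic inference in Bayesian belief networks is NP-hard. *Artificial Intelligence* **60** 141–153.

E, L., Hannig, J. and Iyer, H. (2008). Fiducial intervals for variance components in an unbalanced two-component normal mixed linear model. *J. Amer. Statist. Assoc.* **103** 854–865.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28** 500–531.

Hannig, J., Iyer, H., Lai, R. C. S. and Lee, T. C. M. (2016). Generalized fiducial inference: A review and new results. *J. Amer. Statist. Assoc.* **111** 1346–1361.

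Haviv, I. and Regev, O. (2012). Tensor-based hardness of the shortest vector problem to within almost polynomial factors. *Theory Comput.* **8** 513–531.

Liu, Y., Hannig, J. and Murph, A. C. (2022). A geometric perspective on Bayesian and generalized fiducial inference. arXiv:2210.05462.

Meiburg, A. (2022). Inapproximability of positive semidefinite permanents and quantum state tomography. *Proc. 63rd IEEE FOCS*.

Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. *SIAM J. Comput.* **24** 227–234.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16** 1–32.

Zappa, E., Holmes-Cerfon, M. and Goodman, J. (2018). Monte Carlo on manifolds: Sampling densities and integrating functions. *Comm. Pure Appl. Math.* **71** 2609–2647.
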